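# A Tight Fourth-Root Barrier under Randomized ETH for Corruption-Robust Offline Zero-Sum Markov Games with Fixed Horizon and Clean Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Nika et al. (2024) learn approximate Nash equilibria of $d$-dimensional linear zero-sum Markov games from offline data with corruption level $\epsilon$. With clean covariates and coverage constant $c_1$, their corruption error scales as $\sqrt d\,\epsilon/\sqrt{c_1}$. We determine how far the factor $\sqrt d$ can be reduced. We consider finite games with a fixed horizon, bounded rewards, explicitly listed features and known $c_1$, and we allow strategies with memory. Exponential time removes the factor, and polynomial time reduces it to $d^{1/4}$. Under the randomized Exponential Time Hypothesis, no polynomial-time learner achieves $d^\beta$ for any $\beta<1/4$, even with horizon two, known transitions and $c_1=1/64$. If transitions do not depend on actions, the same threshold holds for Markov strategies. These statements concern randomly placed corruption. When the adversary chooses the samples, they hold with $\sqrt\epsilon$ in place of $\epsilon$.

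## 1 INTRODUCTION

An offline learner can reduce its statistical error by collecting more data. The error caused by corrupting a fixed fraction of the data does not shrink in this way, so it sets the best accuracy the learner can reach.

Nika et al. (2024) bound this error for linear two-player zero-sum Markov games under Low Relative Uncertainty (LRU) coverage. Their algorithms penalize each state-action tuple separately, and their bounds grow at least as $\sqrt d$ for a fixed coverage constant $c_1$. Their lower bound does not explain this growth. It attacks an equilibrium tuple of data mass at most $1/d$, so its dependence on $d$ comes from poor coverage. This leaves the following question.

*When coverage is good, how much must the dimension amplify corruption?*

The answer depends on running time. Our results concern finite games with explicit features, rewards in $[0,1]$, clean covariates and known $c_1$ (see also Table 1).

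I. **Upper bound.** For every $k\le d$, we obtain the factor $(d/k)^{1/4}$ in time $n^{O(H+k)}$ times a polynomial in the sample size. Here $n$ is the size of the game and $H$ is the horizon. The output uses memory in general. It is Markov when transitions are known not to depend on actions.

II. **Lower bound.** Assume the randomized Exponential Time Hypothesis (ETH). For $\beta<1/4$, the factor $d^\beta$ cannot be achieved in time $\mathrm{poly}(n)\exp(d^\kappa)$ with $\kappa<1-4\beta$. This holds for $H=2$, with or without memory. Hence $1/4$ is the exact polynomial-time exponent for each fixed $H\ge2$.

| Time | Random placement | Chosen placement | Result |
|---|---|---|---|
| Polynomial | $\widetilde O(\sqrt d\,\epsilon)$ | $O(d\sqrt\epsilon)$ | Nika et al., Theorems 3 and 4 |
| $n^{O(d)}$ | $O(\epsilon)$ | $O(\sqrt\epsilon)$ | Theorem 1, $k=d$ |
| Polynomial | $O(d^{1/4}\epsilon)$ | $O(d^{1/4}\sqrt\epsilon)$ | Theorem 1, $k=1$ |
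| Polynomial | not $O(d^{\beta}\epsilon)$ | not $O(d^{\beta}\sqrt\epsilon)$ | Theorem 2, $\beta<1/4$, randomized ETH |

*Table 1: Corruption error for fixed $H$ and $c_1$. The bounds in the first row use Markov strategies and sample sizes independent of the number of states. The second of them also allows corrupted covariates.*

## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\succeq$ for the Loewner order. The matrix $\Sigma^{+/2}$ is the square root of the pseudo-inverse of $\Sigma$.

### 2.1 Linear Two-player Zero-sum Markov Games

A game has $S$ states, horizon $H$ and a fixed initial state $s_1$. The max player has $A$ actions and the min player has $B$ actions. They move simultaneously, and we write $z=(s,a,b)$. Rewards lie in $[0,1]$. Mean rewards and transitions are linear in a known feature map:
$$r_h(z)=\phi(z)^\top\theta_h,\qquad p_h(s'\mid z)=\phi(z)^\top\mu_h(s').$$
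Here $\|\phi(z)\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\|\sum_{s'}\mu_h(s')\|\le\sqrt d$.

### 2.2 Nash Equilibria and Performance Metrics

A strategy may depend on all past states and actions. It is *Markov* if it depends only on the step and the current state. Let $V^{\pi,\nu}$ be the expected total reward and $V^*$ the value of the game. The suboptimality gap is
$$\mathrm{SubOpt}(\pi,\nu)=\max_{\pi'}V^{\pi',\nu}-\min_{\nu'}V^{\pi,\nu'}.$$
Throughout, $(\pi^*,\nu^*)$ is a Markov pair that is a Nash equilibrium (NE) from every state and step.

### 2.3 Offline Data Collection and Corruption

The clean data are $K$ independent trajectories of a behavior policy started at $s_1$. They are stored as tuples $(z_h^\tau,r_h^\tau,s_{h+1}^\tau)$. An adversary who sees everything rewrites the reward and next-state fields of some *marked* tuples. The covariates $z_h^\tau$ stay clean. We consider two ways of marking, each with its own scale $\bar\epsilon$.

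* **Random placement** ($\bar\epsilon=\epsilon$). Each tuple is marked independently with probability $\epsilon$. This is the model used in the proof of Theorem 3 of Nika et al.
* **Chosen placement** ($\bar\epsilon=\sqrt\epsilon$). The adversary marks at most $\epsilon K$ tuples at each step.

For $h<H$, the true next state is part of the clean covariate $z_{h+1}^\tau$. Our algorithm reads it there, so only the corrupted rewards affect it.

## 3 PROBLEM FORMULATION

Let $\Sigma_h=\frac1K\sum_\tau\phi(z_h^\tau)\phi(z_h^\tau)^\top$.

**Assumption 1 (LRU; Zhong et al., 2022).** There is an NE $(\pi^*,\nu^*)$ such that, for a given $c_1\in(0,1]$ and all $h,\pi,\nu$,
$$\Sigma_h\succeq c_1\,\mathbb E_{\pi^*,\nu}[\phi(z_h)\phi(z_h)^\top],\qquad \Sigma_h\succeq c_1\,\mathbb E_{\pi,\nu^*}[\phi(z_h)\phi(z_h)^\top].$$

Against a Markov strategy, any opponent can be replaced by a Markov opponent that gives each $z_h$ the same law (Derman and Strauch, 1966). So it does not matter whether the deviations here are Markov.

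The learner receives the corrupted data, $\epsilon$, $c_1$, and $\phi$ as a table of rationals. It returns tables of two strategies. Let $n$ be $HSABd$ times the largest bit length of a feature entry.

**Definition 1.** A learner has *factor* $g$ with *budget* $T\ge n$ if, for every game, behavior policy, adversary and $K\ge T$, it runs in time $\mathrm{poly}(K)$ and
$$\mathbb P\Big(\text{Assumption 1 holds and }\ \mathrm{SubOpt}(\hat\pi,\hat\nu)>g\,\bar\epsilon/\sqrt{c_1}\Big)\le 1/10 .$$
The budget is *polynomial* if $T=\mathrm{poly}(n,1/\epsilon,1/c_1)$.

## 4 RESULTS UNDER LRU COVERAGE AND CLEAN COVARIATES

Let $\psi_h(z)=\Sigma_h^{+/2}\phi(z)$. Corruption shifts the least-squares reward estimate by $\langle\psi_h(z),u_h\rangle$, where $\|u_h\|$ is at most about $\bar\epsilon$. The damage to a strategy pair is therefore governed by $\|\mathbb E\psi_h\|$. A pointwise bonus charges $\mathbb E\|\psi_h\|$ instead, which can be $\sqrt d$ times larger.

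LRU says that $\mathbb E_{\pi^*,\nu}\langle\psi_h,y\rangle^2\le\|y\|^2/c_1$ for every opponent $\nu$ and direction $y$. For a single $y$, checking this inequality is a best-response computation. Our algorithm enforces it only for directions that are sums of $k$ features.

Set $\zeta=H(S+3)\,\delta^{-1}\sqrt{d/K}$. Call $z$ *known* at step $h$ if $\phi(z)$ lies in the range of $\Sigma_h$ and $\|\psi_h(z)\|\le\zeta^{-1/3}$.

**Algorithm 1.** *Input:* the data, $c_1$, a failure probability $\delta$, and $k\in\{1,\dots,d\}$.

1. Clip the observed rewards to $[0,1]$. Set $\hat r_h(z)=\langle\psi_h(z),\frac1K\sum_\tau\psi_h(z_h^\tau)r_h^\tau\rangle$.
2. For $h<H$, define $\bar p_h(s'\mid z)$ in the same way, with $\mathbf 1\{s_{h+1}^\tau=s'\}$ in place of $r_h^\tau$. Let $\hat p_h(\cdot\mid z)$ be a probability vector nearest to it in $\ell_1$. Write $\hat{\mathbb E}$ for expectation under $\hat p$.
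3. Let $Z_h=z_h$ if $z_1,\dots,z_h$ are all known, and $Z_h=\varnothing$ otherwise. Features and payoffs are $0$ at $\varnothing$. Put $X_h=\psi_h(Z_h)$.
4. Let $Y_h$ be the set of sums of $k$ vectors, with repetition, from $\{0\}\cup\{\psi_h(z):z\text{ known}\}$.
5. Choose $\hat\pi$ to maximize $\min_\nu\sum_h\hat{\mathbb E}_{\pi,\nu}\hat r_h(Z_h)$ subject to
$$\hat{\mathbb E}_{\pi,\nu}\|X_h\|^2\le\frac{2d}{c_1},\qquad\hat{\mathbb E}_{\pi,\nu}\langle X_h,y\rangle^2\le\frac{2\|y\|^2}{c_1}\qquad\text{for all }\nu,\ h,\ y\in Y_h.\tag{1}$$
6. Choose $\hat\nu$ symmetrically, with payoff $1-\hat r_h$ on known tuples. If a program is infeasible, return any strategy.

If transitions are known not to depend on actions, we use a *Markov variant*. It restricts both players to Markov strategies and sets $Z_h=z_h$ whenever $z_h$ itself is known. It computes $\hat{\mathbb E}$ from the empirical law of $s_h$.

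**Theorem 1.** *Under either placement, with probability at least $1-\delta$, if Assumption 1 holds then Algorithm 1 returns a pair with*
$$\mathrm{SubOpt}(\hat\pi,\hat\nu)\le 8H\Big(\frac dk\Big)^{1/4}\frac{\bar\epsilon}{\sqrt{c_1}}+\frac{14H^2d}{c_1}\,\zeta^{2/3}.$$
*It runs in time $n^{O(H+k)}\mathrm{poly}(K,\log(1/\delta))$. If transitions do not depend on actions, the Markov variant satisfies the same bound in time $n^{O(k)}\mathrm{poly}(K,\log(1/\delta))$.*

**Remark 1.** The second term is below $\epsilon$ once $K\ge\mathrm{poly}(S,H,d,1/\epsilon,1/c_1,1/\delta)$. The algorithm does not use $\epsilon$.

## 5 RESULTS UNDER THE EXPONENTIAL TIME HYPOTHESIS

We next show that no polynomial-time method improves on the exponent obtained with $k=1$.

**Assumption 2 (Randomized ETH).** No bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $2^{o(N)}$ (Impagliazzo et al., 2001).

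**Theorem 2.** *Suppose Assumption 2 holds. Let $0\le\beta<1/4$ and $0\le\kappa<1-4\beta$. Under either placement, no learner has factor $O(d^\beta)$ with budget $\mathrm{poly}(n,1/\epsilon)\exp(d^\kappa)$. This remains true for games with $H=2$, $A=4$, $c_1=1/64$, $\epsilon=1/d$, Bernoulli rewards and known uniform transitions.*

In the hard games, the max player has two actions that look equally good in the corrupted data. Each is built from a 3-CNF formula. If the formula is unsatisfiable, the action is covered against every opponent. If it is satisfiable, the opponent can align the features across states and amplify a hidden reward shift. A learner must avoid the second kind of action, and in doing so it identifies the satisfiable formula.

**Corollary 1.** *Fix $H\ge2$ and suppose Assumption 2 holds. Under either placement, factor $O(d^\beta)$ is achievable with polynomial budget if and only if $\beta\ge1/4$. For games with action-independent transitions, the same is true of learners that must return Markov strategies.*

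## 6 DISCUSSION ON THE ASSUMPTIONS

The lower bound survives the additional assumptions of Nika et al. In the hard games, LRU holds from every initial state, the behavior policy is a product, and every feature has norm at least $1/2$. Under random placement the data also satisfy uniform coverage, $\Sigma_h\succeq\Omega(1/d)I$.

The opponent is the source of the difficulty. Without the quantifier over $\nu$, imposing (1) for all $y\in\mathbb R^d$ would be a single semidefinite constraint per step.

The results have three limits.

* Theorem 1 needs clean covariates and a sample size polynomial in $S$. With action-dependent transitions it uses memory, and its time is polynomial only for fixed $H$.
* In the hard games, $B$ is superpolynomial in $d$, with $\log B=O(d^{1-4\beta})$. The learner is allowed time polynomial in $B$.
* For fixed $H$ and $\beta<1/4$, Theorem 1 takes time $\exp(O(d^{1-4\beta}\log n))$, up to a polynomial in $K$. Theorem 2 gives the same power of $d$, but not the factor $\log n$.

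## 7 RELATED WORK

**Corruption in offline RL.** Zhang et al. (2022) and Ye et al. (2023) give robust single-agent algorithms based on pointwise bonuses. Tran et al. (2026) avoid such bonuses in sparse MDPs and leave games open. The closest work is Nika et al. (2024), whose model we adopt. Nika et al. (2026) obtain $O(\sqrt\epsilon)$ Nash gaps from corrupted preferences with an intractable procedure. We know of no published computational lower bound on the corruption error in offline Markov games.

**Learning in Markov games.** Unilateral coverage is due to Zhong et al. (2022) and Cui and Du (2022). Pessimism at the level of whole policies is efficient in linear MDPs (Zanette et al., 2021). Zhang et al. (2023) develop it for games without computational guarantees. Our dimension-free case $k=d$ is in this spirit.

**Test directions.** Lemma 2 is an instance of Maurey's empirical method (Pisier, 1981). Hopkins and Tiegel (2026) use directions derived from the data to approximate $2\to q$ norms. Ding et al. (2021) obtain a similar time trade-off for certifying restricted isometries, with average-case evidence of optimality.

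**Hardness of approximation.** Using partial assignments to random sets of clauses as labels follows Dinur and Manurangsi (2018). We need a spectral soundness guarantee, which we obtain by placing the labels on a projective plane. Lemma 3 adapts the product argument of Dinur and Steurer (2014). The merging argument in Lemma 4 is related to the sampling lemma of Karger et al. (1995). The final self-reduction is due to Selman (1979).

## 8 CONCLUSION

For explicit fixed-horizon games with clean covariates, bounded rewards and known $c_1$, the corruption error of strategies with memory need not depend on the dimension. Under randomized ETH, the best exponent attainable in polynomial time is exactly $1/4$. It remains open whether this exponent is attainable with corrupted covariates, or with action-dependent transitions and a growing horizon.

# Appendix

## A Proofs of Section 4

The bound of Theorem 1 is trivial for $\zeta>1$, so assume $\zeta\le1$.

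**Lemma 1.** *With probability at least $1-\delta$, both of the following hold.*

(a) *There are vectors $u_h$ with $\sum_h\|u_h\|\le H\bar\epsilon+\zeta$ such that $\hat r_h(z)-r_h(z)=\langle\psi_h(z),u_h\rangle$ for all known $z$.*

(b) *For every strategy pair and every $h$, the true and estimated laws of $Z_h$ are within total variation distance $\zeta^{2/3}$.*

*Proof.* Fix $h$, condition on its covariates, and write $\psi_\tau=\psi_h(z_h^\tau)$. Then $\frac1K\sum_\tau\psi_\tau\psi_\tau^\top\preceq I$. For known $z$ and any $\theta$,
$$\phi(z)^\top\theta=\Big\langle\psi_h(z),\frac1K\sum_\tau\psi_\tau\,\phi(z_h^\tau)^\top\theta\Big\rangle .$$
So the identity in (a) holds with $u_h=\frac1K\sum_\tau\psi_\tau(r_h^\tau-r_h(z_h^\tau))$.

Independent centered variables $e_\tau\in[-1,1]$ satisfy
$$\mathbb E\Big\|\frac1K\sum_\tau\psi_\tau e_\tau\Big\|\le\sqrt{d/K}.\tag{2}$$
This bounds the contribution of the clean noise to $u_h$. Let $m_\tau$ indicate that tuple $\tau$ is marked. The corruption contributes a vector of norm at most
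$$\sup_{\|y\|\le1}\frac1K\sum_\tau m_\tau|\langle\psi_\tau,y\rangle|.$$
Under chosen placement this is at most $\sqrt\epsilon$, by Cauchy–Schwarz. Under random placement it is at most
$$\epsilon+\sup_{\|y\|\le1}\frac1K\sum_\tau(m_\tau-\epsilon)|\langle\psi_\tau,y\rangle|.$$
The last supremum is nonnegative. By symmetrization, Rademacher contraction (Ledoux and Talagrand, 1991) and (2), its mean is at most $2\sqrt{d/K}$. In both cases, $\mathbb E(\|u_h\|-\bar\epsilon)_+\le3\sqrt{d/K}$.

Likewise, $\bar p_h(s'\mid z)-p_h(s'\mid z)=\langle\psi_h(z),u_{h,s'}\rangle$ for known $z$, and (2) gives $\mathbb E\|u_{h,s'}\|\le\sqrt{d/K}$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_h(\|u_h\|-\bar\epsilon)_++\sum_{h<H}\sum_{s'}\|u_{h,s'}\|\le\zeta .$$
This gives (a).

At a known tuple, $\frac12\|\hat p_h-p_h\|_1\le\|\bar p_h-p_h\|_1\le\zeta^{-1/3}\sum_{s'}\|u_{h,s'}\|$. Coupling the two processes until the first unknown tuple gives (b).

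For the Markov variant, replace $\|u_{h,s'}\|$ by the absolute error of the empirical frequency of $s_{h+1}=s'$. Its mean is at most $1/\sqrt K$, and (b) follows directly for Markov pairs. ∎

**Lemma 2.** *Let $k\le d$, and let $X$ be a finitely supported random vector with $\mathbb E\|X\|^2\le\sigma^2d$. Suppose $\mathbb E\langle X,y\rangle^2\le\sigma^2\|y\|^2$ whenever $y$ is a sum of $k$ points of its support. Then $\|\mathbb EX\|^2\le2\sigma^2\sqrt{d/k}$.*

*Proof.* Let $\bar x=\mathbb EX$, and let $\bar y$ be the average of $k$ independent copies of $X$. Every realization satisfies $\langle\bar x,\bar y\rangle\le\sigma\|\bar y\|$. Hence
$$\|\bar x\|^2=\mathbb E\langle\bar x,\bar y\rangle\le\sigma\sqrt{\mathbb E\|\bar y\|^2}\le\sigma\sqrt{\|\bar x\|^2+\sigma^2d/k}.$$
With $t=\|\bar x\|^2/\sigma^2$, this reads $t^2\le t+d/k$. So $t\le1+\sqrt{d/k}\le2\sqrt{d/k}$. ∎

### A.1 Proof of Theorem 1

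Work on the event of Lemma 1, and suppose LRU holds.

*Feasibility.* Under $(\pi^*,\nu)$ and the true transitions, $\mathbb E X_hX_h^\top\preceq I/c_1$. Since $\|X_h\|^2\le\zeta^{-2/3}$, Lemma 1(b) shows that passing to $\hat{\mathbb E}$ adds at most $1$ and $\|y\|^2$, respectively, to the two expectations in (1). As $c_1\le1$, the strategy $\pi^*$ is feasible.

*Accuracy.* Define
$$J(\pi,\nu)=\sum_h\mathbb E_{\pi,\nu}r_h(Z_h),\qquad\hat J(\pi,\nu)=\sum_h\hat{\mathbb E}_{\pi,\nu}\hat r_h(Z_h).$$
For feasible $\pi$ and any $\nu$, Lemma 2 with $\sigma^2=2/c_1$ gives $\|\hat{\mathbb E}_{\pi,\nu}X_h\|\le G:=2(d/k)^{1/4}/\sqrt{c_1}$. By Lemma 1,
$$|\hat J(\pi,\nu)-J(\pi,\nu)|\le e:=G(H\bar\epsilon+\zeta)+H\zeta^{2/3}.$$

Rewards are nonnegative, so $J(\pi,\nu)\le V^{\pi,\nu}$. Under $(\pi^*,\nu)$, LRU places $\phi(z_h)$ in the range of $\Sigma_h$ almost surely. By Markov's inequality, $z_h$ is then unknown with probability at most $d\zeta^{2/3}/c_1$. Thus $J(\pi^*,\nu)\ge V^*-H^2d\zeta^{2/3}/c_1$. It follows that
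$$\min_\nu V^{\hat\pi,\nu}\ge\min_\nu\hat J(\hat\pi,\nu)-e\ge\min_\nu\hat J(\pi^*,\nu)-e\ge V^*-2e-\frac{H^2d\,\zeta^{2/3}}{c_1}.$$
The loss is at most $2GH\bar\epsilon+7H^2d\zeta^{2/3}/c_1$. The same argument applies to $\hat\nu$ with payoff $1-r_h$. Adding the two losses gives the bound.

*Running time.* Represent $\pi$ in sequence form, by the products of its action probabilities along histories (Koller et al., 1996). This uses $n^{O(H)}$ variables. For each deterministic $\nu$, the value $\hat J$ and the constraints (1) are linear in them. The coefficients are rational because $\langle\psi_h(z),\psi_h(z')\rangle=\phi(z)^\top\Sigma_h^+\phi(z')$.

For the objective and each of the $n^{O(k)}$ tests, backward induction finds the worst $\nu$. This is a separation oracle, so the ellipsoid method solves the program in the stated time. In the Markov variant, the expectations are linear in the $HSA$ probabilities $\pi_h(a\mid s)$, and the worst $\nu$ is found state by state. ∎

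## B Proofs of Section 5

We use two published results.

**Fact 1** (Ben-Sasson and Sudan, 2008; Dinur, 2007; see Dinur and Manurangsi, 2018, Theorem 6). There are constants $\gamma,\Delta>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas with $N\,\mathrm{polylog}N$ clauses, in which each variable occurs in at most $\Delta$ clauses. Satisfiable formulas stay satisfiable. Unsatisfiable formulas become *$\gamma$-unsatisfiable*: every assignment violates at least a $\gamma$-fraction of the clauses.

**Fact 2** (Achlioptas, 2003). Let $\Pi$ have $d'$ rows and independent uniform entries $\pm1/\sqrt{d'}$. For fixed $y$ and $x\in(0,1)$,
$$\mathbb P\big(\,|\,\|\Pi y\|^2-\|y\|^2|>x\|y\|^2\big)\le2e^{-d'x^2/12}.$$

### B.1 Vector Systems

A *system* $F=(F_s)$ is a finite family of finite nonempty sets of entrywise nonnegative vectors. A *selection* picks one $f_s\in F_s$ for each $s$. The *width* $\mathrm{wd}(F)$ is the maximum of $\|\sum_sx_sf_s\|^2$ over selections and unit vectors $x$. Equivalently, it is the maximum of $\lambda_{\max}(\sum_sf_sf_s^\top)$ over selections. The product $F\otimes G$ has the sets $\{f\otimes g:f\in F_s,\ g\in G_{s'}\}$, indexed by pairs $(s,s')$.

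**Lemma 3.** $\mathrm{wd}(F\otimes G)\le\mathrm{wd}(F)\,\mathrm{wd}(G)$.

*Proof.* For coefficients $c_{s,f}\ge0$, select $f\in F_s$ with probability proportional to $c_{s,f}$. Jensen's inequality gives
$$\Big\|\sum_{s}\sum_{f\in F_s}c_{s,f}f\Big\|^2\le\mathrm{wd}(F)\sum_s\Big(\sum_fc_{s,f}\Big)^2.$$
Take a selection $f_{ss'}\otimes g_{ss'}$ and a unit vector $x$. Since all vectors are nonnegative, we may assume $x\ge0$. Apply the inequality for each coordinate $j$ of the second factor, with coefficients $x_{ss'}g_{ss'}(j)$, and sum over $j$. This yields
$$\Big\|\sum_{s,s'}x_{ss'}f_{ss'}\otimes g_{ss'}\Big\|^2\le\mathrm{wd}(F)\sum_s\Big\|\sum_{s'}x_{ss'}g_{ss'}\Big\|^2\le\mathrm{wd}(F)\,\mathrm{wd}(G).\qquad∎$$

### B.2 From Formulas to Vector Systems

Asymptotic notation below refers to $m\to\infty$.

**Lemma 4.** *Fix $c\in(0,1/7]$ and $\xi\in(0,1)$. Let $q\in[m^c,2m^c]$ be prime and $M=q^2+q+1$. Let $\Phi$ be a 3-CNF formula with between $m$ and $2m$ clauses, in which each variable occurs in at most $\Delta$ clauses. In randomized time $\exp(O(m^{1-\xi/2}))$, one can list a system $F$ of $M$ sets of vectors of norm at most $1$ such that, with probability $1-o(1)$:*

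(a) *if $\Phi$ is satisfiable, there are a selection $(f_\ell)$ and a unit vector $v$ with $\langle f_\ell,v\rangle=\sqrt{(q+1)/M}$ for all $\ell$;*

(b) *if $\Phi$ is $\gamma$-unsatisfiable, then $\mathrm{wd}(F)\le m^{2\xi}$.*

*Proof.* **Construction.** Take the projective plane of order $q$. It has $M$ points and $M$ lines. Each line has $q+1$ points, each point is on $q+1$ lines, and two distinct points share exactly one line.

Put $\rho=m^{-\xi}/q$ and $\rho'=\rho\ln^2m$. For each clause $C$, let $P_C$ contain each point with probability $\rho$. For each variable $x$, let $P_x$ contain each point with probability $\rho'$. All these choices are independent.

A point $p$ *holds* $x$ if $p\in P_x$, or if $p\in P_C$ for some clause $C$ containing $x$. A *label* of a line $\ell$ is an assignment $\sigma$ to the variables held by its points that satisfies every clause $C$ with $P_C\cap\ell\ne\emptyset$. Let $\sigma|_p$ be its restriction to the variables held by $p$.

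We use one coordinate for each pair consisting of a point and an assignment to its variables. The set $F_\ell$ consists of the unit vectors
$$f_{\ell,\sigma}=\frac1{\sqrt{q+1}}\sum_{p\in\ell}e_{(p,\sigma|_p)},$$
one for each label $\sigma$. If $\ell$ has no label, put $F_\ell=\{0\}$.

A line has $O(m^{1-\xi}\ln^2m)$ incidences with the sets $P_C$ and $P_x$ in expectation. By a Chernoff bound, with probability $1-o(1)$ every line involves at most $m^{1-\xi/2}$ variables. If this fails, output $\{0\}$ for every line. This gives the running time.

For (a), restrict one satisfying assignment $\sigma$ to all lines and take $v=M^{-1/2}\sum_pe_{(p,\sigma|_p)}$. We prove (b) in four steps.

**Step 1: patterns.** Put $D=\lceil\rho^{-1}\ln m\rceil$ and $M'=M(q+1)$. A *pattern* is a nonempty graph on at most $M'$ vertices, each lying *over* some point, such that

* every vertex has at least $D$ neighbors, and
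* the neighbors of any vertex lie over distinct points.

Fix a pattern with vertex set $U$, before the sets $P_C$ and $P_x$ are drawn. For a variable $x$, let $W_x$ be the set of vertices over $\bigcup_{C\ni x}P_C$. Partition $W_x$ into the finest classes such that any two vertices with a common neighbor over $P_x$ are in the same class. A vertex $u\in U$ is *split at $x$* if its neighbors in $W_x$ meet at least two classes. We claim that
$$\mathbb E\,\#\{u\text{ split at }x\}\le\Delta\,\frac{\rho}{\rho'}\,|U|\log_2M'.\tag{3}$$

Condition on $W_x$ and start from singleton classes. Reveal for one point $p$ at a time whether $p\in P_x$, and merge classes accordingly. Let $n_p$ count the vertices over $p$ that are split just before $p$ is revealed. Classes only merge, so at most $\sum_pn_p$ vertices are split at the end.

Suppose $p\in P_x$. For each of these $n_p$ vertices, choose a neighbor in the smallest class that its neighbors meet. That neighbor's class at least doubles. The chosen neighbors are distinct, because no vertex has two neighbors over $p$. The class of a given vertex can double at most $\log_2M'$ times, so
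$$\sum_{p\in P_x}n_p\le|W_x|\log_2M'.$$
Each $n_p$ is determined before $p$ is revealed. Taking expectations gives $\rho'\,\mathbb E\sum_pn_p\le\mathbb E|W_x|\log_2M'$. Since $\mathbb E|W_x|\le\Delta\rho|U|$, (3) follows.

**Step 2: every pattern has a good vertex.** Call a clause $C$ *bad for $u$* if $u$ has no neighbor over $P_C$, or if $u$ is split at a variable of $C$. For uniform $u\in U$, this has probability at most
$$(1-\rho)^D+\frac{3\Delta\log_2M'}{\ln^2m}=o(1).$$
So some vertex $u$, depending only on the pattern and $\Phi$, has an expected fraction of bad clauses at most $\gamma/2$.

The number of clauses bad for $u$ is a function of the $O(m)$ independent sets $P_C$ and $P_x$. Changing one set changes it by at most $3\Delta$. By McDiarmid's inequality, the bad fraction is below $\gamma$ except with probability $e^{-\Omega(m)}$, uniformly over patterns.

There are at most $M'M^{M'}2^{M'^2}=\exp(O(m^{6/7}))$ patterns. By a union bound, with probability $1-o(1)$ every pattern has a vertex whose bad fraction is below $\gamma$. Assume this event from now on.

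**Step 3: selections give sparse graphs.** Fix a selection of labels, ignoring lines that have none. Form a graph whose vertices are the pairs $(p,\sigma|_p)$ occurring in the selection, with $(p,\cdot)$ lying over $p$. Join two vertices if they occur in the same selected label. There are at most $M'$ vertices. Two points determine a single line, which carries a single label, so the neighbors of each vertex lie over distinct points.

Suppose some subgraph has minimum degree at least $D$. It is a pattern, so it has a vertex $u$ whose bad fraction is below $\gamma$. Adjacent vertices are restrictions of one assignment. Vertices in $W_x$ and vertices over $P_x$ all assign a value to $x$. Hence this value is constant on each class of $W_x$.

Give each variable $x$ the value assigned by some neighbor of $u$ in $W_x$, and any value if there is none. Let $C$ be a clause that is not bad for $u$. Then $u$ has a neighbor $w$ over $P_C$, and the assignment at $w$ satisfies $C$. Since $u$ is split at no variable of $C$, our assignment agrees with $w$ on $C$. It therefore violates less than a $\gamma$-fraction of the clauses, a contradiction.

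So every subgraph has a vertex of degree below $D$. Deleting such vertices one at a time shows that every vertex set $U$ spans at most $D|U|$ edges.

**Step 4: sparse graphs give small width.** Let $E$ be the $0/1$ incidence matrix between selected labels and vertices, so that $\sum_\ell f_\ell f_\ell^\top=E^\top E/(q+1)$. A vertex occurs in at most $q+1$ labels, and two distinct vertices occur together in at most one. Hence
$$\|E\mathbf 1_U\|^2\le(q+1+2D)|U|\qquad\text{for every }U.$$
The operator norm of $E$ is attained at a nonnegative unit vector $y$. Order its entries decreasingly, append a zero, and write $y=\sum_i(y_i-y_{i+1})\mathbf 1_{\{1,\dots,i\}}$. The triangle inequality and Cauchy–Schwarz give
$$\|Ey\|\le\sqrt{q+1+2D}\,\sum_iy_i\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{(q+1+2D)(1+\ln M')}.$$
Thus $\mathrm{wd}(F)=O(m^\xi\ln^2m)$, which is at most $m^{2\xi}$ for large $m$. ∎

### B.3 Proof of Theorem 2

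Suppose the learner exists. Let $\Phi_0,\Phi_1$ be formulas as in Lemma 4, where $\Phi_i$ is satisfiable and $\Phi_j$ is $\gamma$-unsatisfiable, with $\{i,j\}=\{0,1\}$. We first show how to find $i$.

**Parameters.** At $\lambda=2\beta/(1-4\beta)$ we have $2\lambda+1=1/(1-4\beta)$. So we can fix a slightly larger rational $\lambda$, then $t=\lceil7\lambda\rceil$, and then a small $\xi>0$, such that
$$\kappa(2\lambda+1)<1,\qquad\lambda/2-\xi t>\beta(2\lambda+1).\tag{4}$$
Apply Lemma 4 to both formulas with $c=\lambda/t$ and the same prime $q$. Let $F^0,F^1$ be the $t$-th tensor powers of the two systems, padded with zero coordinates to a common dimension. Put
$$S=M^t,\qquad Q=(q+1)^t,\qquad L=m^{2\xi t},\qquad d'=Sm,\qquad d=2d'+2.$$
Then $Q\ge m^\lambda$ and $d=\Theta(m^{2\lambda+1})$. Each system has $S$ sets, each of size at most $B_0=\exp(O(m^{1-\xi/2}))$.

With probability $1-o(1)$, Lemmas 3 and 4 give $\mathrm{wd}(F^j)\le L$. They also give a selection $(f_s^*)$ of $F^i$ and a unit vector $v$ with $\langle f_s^*,v\rangle=\sqrt{Q/S}$ for all $s$.

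**Dimension reduction.** Draw $\Pi$ as in Fact 2. With probability $1-o(1)$, the following hold.

* **(P1)** $\|\Pi y\|\le3\|y\|$ on the span of every selection from either system. Apply Fact 2 with $x=1/2$ to a $1/2$-net, of size at most $5^S$, of the unit sphere of each span. The failure probability is at most $4(5B_0)^Se^{-Sm/48}$.
* **(P2)** $\langle\Pi f_s^*,\Pi v\rangle\ge\frac12\sqrt{Q/S}$ for all $s$. Apply Fact 2 to $f_s^*\pm v$ with $x=\frac12\sqrt{Q/S}$ and use polarization. The failure probability is at most $4Se^{-mQ/48}$.
* **(P3)** $\|\Pi v\|_\infty\le\ln m/\sqrt{d'}$. By Hoeffding's inequality, the failure probability is at most $2d'e^{-(\ln m)^2/2}$.

Condition on all these events.

**The game.** Let $\epsilon=1/d$. Set $(\alpha,\eta)=(\epsilon,1)$ for random placement and $(\alpha,\eta)=(1,\epsilon)$ for chosen placement. In both cases $\alpha\sqrt\eta=\bar\epsilon$.

The feature space has coordinates $e_1,e_2$ and $e'_1,\dots,e'_{2d'}$. The primed coordinates form two blocks of size $d'$, numbered $0$ and $1$.

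There are $S$ states, and $H=2$. The max player has actions $0$, $1$, $\bot$ and $\mathsf{probe}$. The min player has an action $\bot$, a *coordinate action* for each $l\le2d'$, and $B_0$ *label actions*. At state $s$, the label actions enumerate each of $F_s^0$ and $F_s^1$, with repetitions if needed.

For $a\in\{0,1\}$ and a label action $b$ naming $f\in F_s^a$, let $\chi_a(s,b)=\omega\,\Pi f$, placed in block $a$. For other $b$, let $\chi_a(s,b)=0$. Choose the scale $\omega$ so that
$$\frac16\sqrt{\frac{\eta}{mL}}\le\omega\le\frac13\sqrt{\frac{\eta}{mL}}$$
and $\omega/\sqrt{d'Q}$ is an integer power of two. This makes all entries rational. The features are
$$\phi(s,a,b)=\begin{cases}\frac12\big(e_2+\chi_a(s,b)\big)&a\in\{0,1\},\\[2pt] \frac12(e_2+e_l')&a=\mathsf{probe}\text{ and }b\text{ is coordinate action }l,\\[2pt] e_1&\text{otherwise.}\end{cases}$$
By (P1), $\|\chi_a\|\le\sqrt\eta$. So all features have norm in $[1/2,1]$.

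Take $\mu_h(s')=(e_1+2e_2)/S$, which makes every transition uniform. Rewards are Bernoulli, with
$$\theta_1=0,\qquad\theta_2=e_2+w,\qquad w=-\frac{\alpha\sqrt{d'}}{\ln m}\,\Pi v\ \text{ placed in block }i.$$
By (P3), $\|w\|_\infty\le\alpha$. Hence $\|\theta_2\|\le\sqrt d$ and $|\langle\chi_a,w\rangle|\le\bar\epsilon\sqrt{d'}\le1$. All mean rewards therefore lie in $[0,1]$. Only $w$ depends on $i$ and $v$, so the feature table can be built without knowing them.

**Equilibrium.** At step 1 the actions affect neither rewards nor transitions. Let both players play $\bot$ there. At step 2, action $j$ earns exactly $1/2$ against every $b$, and $b=\bot$ holds every action to at most $1/2$. So $(j,\bot)$ is a saddle point at every state. This defines an NE $(\pi^*,\nu^*)$ with $V^*=1/2$.

**Coverage.** In the behavior policy, the max player plays $0$ with probability $1/2$, $\mathsf{probe}$ with probability $\eta/4$, and $\bot$ otherwise. The min player independently plays a uniform coordinate action.

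Let $K$ be the larger of $d^3$ and the assumed bound on the budget. By Chernoff bounds, with probability $1-o(1)$ each feature has at least half its expected frequency at each step. Then, for $y=(y_1,y_2,y')$,
$$y^\top\Sigma_hy\ge\frac{y_1^2}8+\frac{y_2^2}{16}+\frac{\eta}{64d'}\sum_l(y_2+y_l')^2\ge\frac{y_1^2}8+\frac{y_2^2}{32}+\frac{\eta\|y'\|^2}{128d'},\tag{5}$$
where we used $(y_2+y'_l)^2\ge y_l'^2/2-y_2^2$.

Unilateral deviations at step 1, and deviations of the max player at step 2, produce only the features $e_1$ and $e_2/2$. For deviations of the min player at step 2, (P1) and $\mathrm{wd}(F^j)\le L$ give
$$\frac1S\sum_s\max_b\langle\chi_j(s,b),y'\rangle^2\le\frac{9\omega^2L}S\|y'\|^2\le\frac{\eta\|y'\|^2}{d'}.$$
Hence $\mathbb E_{\pi^*,\nu}\langle\phi(z_2),y\rangle^2\le y_2^2/2+\eta\|y'\|^2/(2d')$. Comparing with (5), LRU holds with $c_1=1/64$ from every initial state.

**Corruption.** The only clean rewards that depend on $w$ are those of step-2 probes. A probe of coordinate $l$ has mean $(1+w_l)/2$.

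* Under random placement, the adversary redraws each marked step-2 probe reward as a Bernoulli variable with mean $\frac12-\frac{(1-\epsilon)w_l}{2\epsilon}$. This lies in $[0,1]$ because $|w_l|\le\epsilon$. The observed probe rewards are then independent fair coins.
* Under chosen placement, there are at most $\epsilon K$ step-2 probes with probability $1-o(1)$. In that case the adversary replaces all their rewards by fair coins, and otherwise it does nothing.

In both cases we can sample the corrupted data without knowing $w$, up to total variation error $o(1)$. Run the learner on this sample. With probability at least $0.9-o(1)$, its output has gap $O(d^\beta\bar\epsilon)$.

**Finding $i$.** Let $\nu^\dagger$ play $\bot$ at step 1 and the label action naming $f_s^*$ at step 2. By (P2), action $i$ earns at most $1/2-\Gamma$ against it at every state, where
$$\Gamma=\frac{\bar\epsilon\sqrt{Q/L}}{24\ln m}.$$
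In particular $\Gamma\le1/2$. The actions $\bot$ and $\mathsf{probe}$ earn $0$.

For $a\in\{0,1\}$, let $\hat q_a$ be the probability that $\hat\pi$ plays $a$ at step 2, when the min player plays $\bot$ at step 1. We can compute both numbers from $\hat\pi$. Since the max player can always earn $1/2$ against $\hat\nu$,
$$\mathrm{SubOpt}(\hat\pi,\hat\nu)\ge\tfrac12-V^{\hat\pi,\nu^\dagger}\ge(1-\hat q_j)\,\Gamma .$$
We have $\sqrt{Q/L}\ge m^{\lambda/2-\xi t}$, so (4) gives $d^\beta\bar\epsilon=o(\Gamma)$. A successful learner therefore has $\hat q_j>1/2>\hat q_i$. Returning the index with the smaller $\hat q_a$ finds $i$ with probability at least $0.8$.

This procedure takes time $\exp(O(m^{1-\xi/2}+d^\kappa))$, which is $\exp(m^{1-\Omega(1)})$ by (4). On inputs that violate the promise, we stop it at this time bound and accept any answer.

**Deciding satisfiability.** Let $\Psi$ be a 3-CNF formula with $N$ clauses. For each variable $x$ in turn, apply Fact 1 to $\Psi\wedge\neg x$ and $\Psi\wedge x$. Take disjoint copies so that both results have between $m$ and $2m$ clauses, where $m=N\,\mathrm{polylog}N$. Run the procedure $O(\log N)$ times, and replace $\Psi$ by the branch chosen by the majority.

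If the current $\Psi$ is satisfiable, then either both branches are satisfiable or the promise holds. In either case the chosen branch is satisfiable with probability at least $1-N^{-2}$. At the end all variables are fixed, and we accept if and only if the resulting assignment satisfies the original formula.

This decides 3-SAT with bounded error in time $\exp(m^{1-\Omega(1)})=2^{o(N)}$, contradicting Assumption 2. ∎

### B.4 Proof of Corollary 1

Theorem 1 with $k=1$ and $\delta=1/10$, together with Remark 1, gives factor $9Hd^{1/4}$ with polynomial budget. For action-independent transitions, the Markov variant does the same.

For $\beta<1/4$, apply Theorem 2 with $\kappa=0$. Its games have action-independent transitions. For $H>2$, append copies of step 1. They add no reward, and the verification of LRU for step 1 applies to them unchanged. ∎
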